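\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bM}{\overline{\mathcal{M}}}
\newcommand{\pib}{\pi_{\mathrm b}}
\newcommand{\bpib}{\bar\pi_{\mathrm b}}
\newcommand{\sr}{s_{\mathrm{reset}}}
\newcommand{\bsr}{\bar s_{\mathrm{reset}}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\AEL}{\mathrm{AEL}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\NC}{\mathcal{N}^{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\smallparagraph}[1]{\smallskip\noindent\textbf{#1}}

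\title{Sharp SPI: The Optimal Error of Safe Policy Improvement\\ via World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy that looks better in a learned world model may be worse in the environment.
The deep safe policy improvement (SPI) theorem of Delgrange, Avalos and R\"opke bounds this discrepancy by on-policy reward and transition losses, provided the importance ratios of the update lie in $[2-C,C]$ with $C<1/\gamma$.
We determine the optimal error term, up to an absolute constant, for every $C\in(1,2)$ and every discount $\gamma\in[1/2,1)$.
The losses enter with exponent $1$ when $C\le1/\gamma$, and otherwise with exponent $1-1/p$, where $p>1$ solves $C^p+(2-C)^p=2\gamma^{-p}$.
As a consequence, trust regions of radius $\sqrt{1-\gamma}$, in place of $1-\gamma$, admit guarantees with an exponent bounded away from zero.
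In the original range, our bound is smaller than the original one and has no pole at $C=1/\gamma$.
The same analysis gives guarantees on the learned representation, and on updates that leave the trust region.
\end{abstract}

\section{Introduction}

Agents in \emph{reinforcement learning} (RL) often compress their observations into a latent state and fit a \emph{world model} that predicts rewards and transitions in the latent space.
They can then improve their policy without further interaction.
The model, however, is fitted to data from the current policy, and the improved policy visits other states.
\emph{Safe policy improvement} (SPI) asks how much of the predicted gain is real.

\citet{deepspi} answered this question for general state spaces and learned representations.
If all importance ratios between the new and the old policy lie in $[2-C,C]$, with $C<1/\gamma$, then the true gain is at least the predicted gain minus an error that is linear in the on-policy model losses.
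Two issues remain.
The first is the \emph{size of the trust region}.
With $\gamma=0.99$, action probabilities may change by about one percent, and the bound diverges at that limit, whereas the Atari experiments of the same paper clip ratios at ten percent.
The second is the \emph{size of the error}.
It stays bounded away from zero as the update shrinks, and no lower bound indicates which of its factors are needed.

We resolve both issues, in three steps.
We first attach to each neighborhood an exponent $\alpha\in(0,1]$, which measures how discounting competes with products of importance ratios.
We then prove an SPI theorem for every $C\in(1,2)$, with the same losses and no additional assumption.
Writing $H=1/(1-\gamma)$, its error is of order
\begin{equation}\label{eq:headline}
\min\Big\{1,\ (C-1)H,\ (C-1)\sqrt{H\ln(eB/\Err)}\Big\}\cdot\Err^{\alpha}B^{1-\alpha}\;+\;\Err_\Delta ,
\end{equation}
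where $B$ is the range of the values, $\Err\le B$ is the cumulative model loss, and $\Err_\Delta$ is the transition loss weighted by the change in latent values.
Finally, we construct finite environments that match Eq.~\ref{eq:headline} up to an absolute constant, in all parameters at once.
For $\gamma=0.99$ and $C=1.1$, the optimal exponent is just above $2/3$.

\subsection{Related Work}

\smallparagraph{Trust regions and model error.}
Conservative updates go back to \citet{kakade} and underlie TRPO and PPO \citep{trpo,ppo}.
In model-based RL, \citet{luo} and \citet{janner} bound the error in return by a model loss plus a term for the policy shift; the former also give a refinement based on the $\chi^2$-divergence.
\citet{ariq} bound the error in the \emph{difference} of two returns and show that common model errors cancel.
Their bounds require the model residuals under both policies, or uniformly over states.
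We quantify this cancellation using only the average losses under the old policy.

\smallparagraph{SPI}
was developed for offline data \citep{thomas,laroche}.
\citet{engelen} recently tightened the tabular guarantee using the optimal simulation lemma of \citet{lobel}, and extended it to a given abstraction.
These results rest on errors controlled separately at each state--action pair.
Our losses are averages, as in \citet{gelada}.
The closest work is that of \citet{deepspi}, from which we take the setting, the neighborhood, and the use of the reset state to pass from stationary losses to returns.
To our knowledge, their Theorem~3 is the best existing guarantee in this setting.

\smallparagraph{Moments of importance ratios.}
Error propagation in $L^p$ norms is classical under concentrability assumptions on state distributions \citep{munos}, and \citet{mehrabi} study off-policy evaluation when the ratio of state distributions has polynomial tails.
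We assume nothing about that ratio.
R\'enyi moments of importance weights are used for policy optimization by \citet{metelli}, and their competition with the discount appears in the variance analysis of importance sampling \citep{liu}.
Our proofs borrow three standard tools: the convexity argument of \citet{hoeffding}, the two-point inequality of \citet{bonami}, and the exponential change of measure behind the Cram\'er--Lundberg estimate \citep[Ch.~XII]{feller}.

\section{Background}\label{sec:background}

All spaces are standard Borel and all maps are measurable.

\smallparagraph{Environment and world model.}
The environment is a Markov decision process $\M=\langle\mathcal S,\mathcal A,P,R,s_I,\gamma\rangle$ with initial state $s_I$ and $\gamma\in(0,1)$.
The world model is $\bM=\langle\bar{\mathcal S},\mathcal A,\bar P,\bar R,\bar s_I,\gamma\rangle$, where $(\bar{\mathcal S},\bar d)$ is a Polish metric space.
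An encoder $\phi\colon\mathcal S\to\bar{\mathcal S}$ links the two, and a \emph{latent policy} $\bar\pi$, i.e., a stationary policy of $\bM$, runs in $\M$ as $\bar\pi\circ\phi$.
Data come from a stationary \emph{behavioral policy} $\pib$ of $\M$.
We let $\Rmax>0$ bound both $|R|$ and $|\bar R|$, and set
\[
H=\frac1{1-\gamma},\qquad B=2\Rmax H .
\]

\begin{assumption}[Episodes]\label{as:episodic}
$\M$ has a state $\sr\neq s_I$ at which every action gives reward $0$ and leads to $s_I$, and $\bM$ has such a state $\bsr$ leading to $\bar s_I$.
Moreover, $\phi(s_I)=\bar s_I$, and $\phi(s)=\bsr$ iff $s=\sr$.
If $\tau$ is the hitting time of $\sr$ from $s_I$, the \emph{average episode length} $\AEL=\E_{\pib}[\tau]+1$ is finite.
\end{assumption}

This is the setting of \citet{deepspi}, and it is in force throughout.
The stationary state--action distribution $\xi$ of $\pib$ is given by the cycle formula
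\begin{equation}\label{eq:cycle}
\AEL\cdot\E_{\xi}f=\E_{\pib}\sum_{t=0}^{\tau}f(s_t,a_t)\qquad(f\ge0).
\end{equation}

\smallparagraph{Value functions.}
We write $V^\pi,Q^\pi$ for discounted values in $\M$, and $\bar V^{\bar\pi},\bar Q^{\bar\pi}$ for those in $\bM$.
The \emph{return} $\rho$ is the value of the initial state.
Rewards may accumulate across resets ($\sigma=1$) or stop at the first one ($\sigma=0$), and we treat both conventions together.
In either case, Bellman's equations hold away from the reset state, and $V^\pi(\sr)=Q^\pi(\sr,a)=\sigma\gamma V^\pi(s_I)$; likewise in $\bM$.

\smallparagraph{Local losses.}
With $\mathcal W$ the $1$-Wasserstein distance for $\bar d$ and $\phi_\sharp$ the pushforward,
\[
L_R=\E_{\xi}\big|R(s,a)-\bar R(\phi(s),a)\big|,\qquad
L_P=\E_{\xi}\,\mathcal W\big(\phi_\sharp P(\cdot\mid s,a),\,\bar P(\cdot\mid\phi(s),a)\big).
\]
Let $\bar\pi$ be the new policy.
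We denote by $K_V$ a Lipschitz constant of $\bar V^{\bar\pi}$, and also of $\bar V^{\bpib}$ when $\pib=\bpib\circ\phi$.%
\footnote{Following \citet{gelada}, \citet{deepspi} take $K_V=K_{\bar R}/(1-\gamma K_{\bar P})$ for a model whose rewards and transitions have Lipschitz constants $K_{\bar R}$ and $K_{\bar P}<1/\gamma$. Their proof uses this constant for both policies. We only need the Lipschitz property of the values.}
In that case, $K_\Delta$ is a Lipschitz constant of $\bar V^{\bar\pi}-\bar V^{\bpib}$; the choice $2K_V$ is always valid.
The \emph{cumulative losses} are
\begin{equation}\label{eq:cumulative}
\Err=\Lambda\,(L_R+\gamma K_VL_P),\qquad
\Err_\Delta=\Lambda\,\gamma K_\Delta L_P,\qquad\text{where }\Lambda=\frac{\AEL}{1-\sigma\gamma}.
\end{equation}

\smallparagraph{Neighborhoods.}
The \emph{importance ratio} (IR) of a policy $\pi$ is the density $w(s,\cdot)$ of $\pi(\cdot\mid s)$ with respect to $\pib(\cdot\mid s)$, and $\|w(s,\cdot)\|_p$ is its norm in $L^p(\pib(\cdot\mid s))$.
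For $C\in(1,2)$, the neighborhood $\NC(\pib)$ consists of the policies whose IR exists and lies in $[2-C,C]$.
Its \emph{radius} is $\eta=C-1$.
The conjugate of $p\in(1,\infty]$ is always denoted by $q$, so that $1/p+1/q=1$.

\smallparagraph{Deep SPI.}
For $\pib=\bpib\circ\phi$, the world model overestimates the improvement by
\[
G=\big[\rho(\bar\pi,\bM)-\rho(\bpib,\bM)\big]-\big[\rho(\bar\pi\circ\phi,\M)-\rho(\pib,\M)\big].
\]
An SPI guarantee with error $\zeta$ is the inequality $G\le\zeta$.
For $\gamma>1/2$, $C<1/\gamma$ and $\bar\pi\circ\phi\in\NC(\pib)$, \citet[Thm.~3]{deepspi} obtain the error
\begin{equation}\label{eq:old}
\zeta_0=\AEL\cdot\Big(\frac{L_R}{\gamma}+K_VL_P\Big)\Big(\frac1{1/D-\gamma}+\frac1{1-\gamma}\Big),\qquad D=\sup w\in[1,C].
\end{equation}

\section{Far from home: when small policy changes add up}\label{sec:example}

Consider a corridor with cells $0,\dots,n$, starting in cell $0$.
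One action moves forward and the other ends the episode; in cell $n$, both end it.
All rewards are zero.
The world model is exact, except that it predicts a reward of $1$ in cell $n$.
The behavioral policy is uniform, and the new policy moves forward with probability $C/2$.
Then $\AEL<3$ and, for $\sigma=0$,
\[
\Err=2^{-n},\qquad G=\gamma^n(C^n-1)\cdot\Err .
\]
If $C\le1/\gamma$, the ratio $G/\Err$ is below $1$, and it vanishes as $C\to1$.
Eq.~\ref{eq:old} reflects neither fact.
If $C>1/\gamma$, the ratio is unbounded in $n$, so \textbf{no guarantee that is linear in the losses can hold}.
Still, $G$ tends to zero like a power of $\Err$.

Which power should one expect in general?
For $\gamma=0.99$ and $C=1.1$, the corridor gives $1-\log_2(\gamma C)\approx0.88$.
Bounding a product of $t$ ratios by $C^t$ and truncating the horizon suggests only $\ln(1/\gamma)/\ln C\approx0.11$.
Neither is the answer.
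The second estimate ignores that ratios are also bounded \emph{below}, so that $\pib$ picks an action of ratio $C$ with probability at most $1/2$.
The corridor, in turn, hides the model error behind a single path, while a worse environment hides it behind all moderately unlikely paths.

\paragraph{Roadmap.}
Sect.~\ref{sec:exponent} defines the right exponent.
Sect.~\ref{sec:spi} uses it to bound the error of the world model (Thm.~\ref{thm:value}), to prove our SPI theorem (Thm.~\ref{thm:spi}), and to control the representation (Thm.~\ref{thm:repr}).
Sect.~\ref{sec:lower} gives the matching lower bound (Thm.~\ref{thm:lower}), and Sect.~\ref{sec:ppo} handles updates that leave the neighborhood (Thm.~\ref{thm:soft}).
All proofs are in the appendix.

\section{The amazing neighborhood exponent}\label{sec:exponent}

An IR has mean one under $\pib$.
Within the neighborhood, the most dispersed IR therefore takes the values $C$ and $2-C$ with equal probability.
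Its $L^p$ norm,
\[
m_p=\Big(\frac{C^p+(2-C)^p}{2}\Big)^{1/p},
\]
increases continuously and strictly from $m_1=1$ to $m_\infty=C$.
We look for the largest moment that the discount can absorb.

\begin{definition}[Neighborhood exponent]
If $C>1/\gamma$, let $p^\star\in(1,\infty)$ be the unique solution of $\gamma\,m_p=1$.
Otherwise, let $p^\star=\infty$.
The \emph{neighborhood exponent} is $\alpha=1-1/p^\star\in(0,1]$.
\end{definition}

\begin{lemma}\label{lem:moments}
Every policy in $\NC(\pib)$ satisfies $\|w(s,\cdot)\|_p\le m_p$ for all $s\in\mathcal S$ and $p\in[1,\infty]$.
Moreover, if $\eta^2H\le2$, then
\[
\alpha\ge\frac{1}{1+\eta^2H/2}.
\]
\end{lemma}

Thus $\alpha=1$ up to the radius $1/\gamma-1\approx1-\gamma$, and $\alpha\ge2/3$ up to the much larger radius $\sqrt{1-\gamma}$.

\section{Homecoming: bringing improvements back from the world model}\label{sec:spi}

\smallparagraph{World model quality.}
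We first compare the two returns of a single policy.
The behavioral policy need not be latent here.

\begin{theorem}\label{thm:value}
Let $C\in(1,2)$ and $\bar\pi\circ\phi\in\NC(\pib)$. Then
\[
\big|\rho(\bar\pi\circ\phi,\M)-\rho(\bar\pi,\bM)\big|\le\frac{\alpha^{-\alpha}}{\gamma}\,\Err^{\alpha}B^{1-\alpha}.
\]
\end{theorem}

The constant satisfies $\alpha^{-\alpha}\le e^{1/e}<3/2$.
The proof propagates the value error raised to the power $1/\alpha$.
At this power, discounting pays for the change of policy at each step.
Summing along one episode then requires no strict contraction, which is why no pole appears.

\smallparagraph{Safe policy improvement.}
When two policies are close, the model makes similar errors on both.
The following factor measures the resulting cancellation: for $\eps\in(0,B]$,
\begin{equation}\label{eq:kappa}
\kappa(\eps)=\min\Big\{1,\ \eta H,\ \eta\sqrt{H\ln(eB/\eps)}\Big\}.
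\end{equation}

\begin{theorem}[Sharp SPI]\label{thm:spi}
Let $C\in(1,2)$, $\pib=\bpib\circ\phi$, and $\bar\pi\circ\phi\in\NC(\pib)$.
Then $|G|\le\zeta$, and in particular
\[
\rho(\bar\pi\circ\phi,\M)-\rho(\pib,\M)\ \ge\ \rho(\bar\pi,\bM)-\rho(\bpib,\bM)-\zeta,
\]
for each of the following choices:
\begin{align*}
\text{\textup{(a)}}\quad&\zeta=\frac{\alpha^{-\alpha}}{\gamma}\,\Err^\alpha B^{1-\alpha}+\Err;\\
\text{\textup{(b)}}\quad&\zeta=\frac3\gamma\,\kappa(\eps)\,\eps^\alpha B^{1-\alpha}+\Err_\Delta,
\qquad\text{for any $\eps\in(0,B]$ with $\Err\le\eps$.}
\end{align*}
\end{theorem}

Part (a) already improves on Eq.~\ref{eq:old} wherever the latter applies.
Indeed, for $C<1/\gamma$ it gives $\zeta=(1+1/\gamma)\Err$, while $\zeta_0\ge 2(1-\sigma\gamma)H\Err/\gamma$.
For nonzero losses, the ratio $\zeta_0/\zeta$ therefore exceeds $1$, exceeds $H$ when rewards stop at the reset, and diverges as $D\to1/\gamma$.

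Part (b) adds the dependence on the size of the update.
It only needs upper bounds on $\Err$ and $\Err_\Delta$, so confidence bounds on the losses can be used directly.
For discrete latent spaces, its two terms merge.

\begin{corollary}\label{cor:discrete}
In Thm.~\ref{thm:spi}\textup{(b)}, let $\bar d$ be the discrete metric and take $K_V=B$.
If $\bar\pi\in\NC(\bpib)$ as policies of $\bM$, then
\[
|G|\le\frac5\gamma\,\kappa(\eps)\,\eps^\alpha B^{1-\alpha}.
\]
\end{corollary}

Here \textbf{the error vanishes linearly with the radius}.
A predicted gain proportional to $\eta$ is thus certified as a true gain once the losses fall below a threshold that does not shrink as $\eta\to0$.

\smallparagraph{Representation learning.}
States with nearby encodings should keep nearby values after the update.
This property also extends to every neighborhood.

\begin{theorem}\label{thm:repr}
Let $p\in(1,\infty]$ and suppose that the IR of $\pi=\bar\pi\circ\phi$ satisfies $D_p:=\sup_s\|w(s,\cdot)\|_p<1/\gamma$.
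Let $x>0$, and let $s_1,s_2$ be random states, each distributed according to $\xi$.
Then
\[
|V^\pi(s_1)-V^\pi(s_2)|\le K_V\,\bar d(\phi(s_1),\phi(s_2))+x
\]
with probability at least
$1-\dfrac{2^{q+1}qB^{q-1}(L_R+\gamma K_VL_P)}{x^q\,(D_p^{-q}-\gamma^q)}$.
\end{theorem}

By Lemma~\ref{lem:moments}, the hypothesis holds throughout $\NC(\pib)$ for every $p\in(1,p^\star)$, whatever $C\in(1,2)$.
The case $p=\infty$ is Theorem~4 of \citet{deepspi}.

\section{Caught in the web: the error cannot be reduced}\label{sec:lower}

Fix $\gamma$, $C$, $\Rmax$ and $\sigma$.
Let $\zeta^\star(\eps,\eps')$ be the supremum of $G$ over all instances of Thm.~\ref{thm:spi} with $\Err\le\eps$ and $\Err_\Delta\le\eps'$.
This is the smallest error that any SPI theorem can offer on the basis of these quantities.

\begin{theorem}[Optimality]\label{thm:lower}
For all $\gamma\in[1/2,1)$, $C\in(1,2)$, $\sigma\in\{0,1\}$, $\eps\in(0,B]$ and $\eps'\in[0,\eps]$,
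\[
\frac1{1000}\ \le\ \frac{\zeta^\star(\eps,\eps')}{\kappa(\eps)\,\eps^\alpha B^{1-\alpha}+\eps'}\ \le\ 6 .
\]
Moreover, there are finite instances of Cor.~\ref{cor:discrete}, with two actions and $\phi$ the identity, for which $G\ge\kappa(\eps)\eps^\alpha B^{1-\alpha}/960$.
They can be chosen with $L_P=0$, or with $L_R=0$.
\end{theorem}

The hard environment records the actions played so far, and the model is wrong only after histories that are more likely under the new policy than under the old one.
The damage is real: in these instances, the update loses in the environment exactly what it gains in the model.
The exponent $\alpha$ remains optimal even among environments with $\AEL\le3$ (Remark~\ref{rmk:ael}).

\section{Brand new day: updates as PPO makes them}\label{sec:ppo}

A clipping coefficient $\eta$ in PPO corresponds to $C=1+\eta$.
For $\gamma=0.99$, evaluating $m_p$ at $p=9$, $3$ and $3/2$ shows that the coefficients $0.05$, $0.1$ and $0.2$ give $\alpha\ge8/9$, $2/3$ and $1/3$, respectively.
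All three lie outside the range of Eq.~\ref{eq:old}.

Clipping discourages large ratios but does not forbid them.
To account for this, we replace the constraint by a third local loss,
\[
L_{\mathrm{IR}}^{p}=\E_{s\sim\xi}\,\ln_+\!\big(\gamma\|w(s,\cdot)\|_p\big),\qquad\ln_+x=\max\{\ln x,0\}.
\]

\begin{theorem}[Soft neighborhoods]\label{thm:soft}
Suppose only that $\bar\pi\circ\phi$ has an IR with respect to $\pib$.
For every $p\in(1,\infty]$,
\[
\big|\rho(\bar\pi\circ\phi,\M)-\rho(\bar\pi,\bM)\big|\le\frac{q^{1/q}}\gamma\,B^{1/p}\big(\Err+\Lambda B\,L^p_{\mathrm{IR}}\big)^{1/q}.
\]
If $\pib=\bpib\circ\phi$, then $|G|$ is at most the right-hand side plus $\Err$.
\end{theorem}

All three losses are averages over the behavioral data.
The theorem also covers Gaussian policies, for which any shift of the mean makes the IR unbounded.
With a common covariance and means at Mahalanobis distance $d(s)$, one has $\|w(s,\cdot)\|_p=\exp((p-1)d(s)^2/2)$.
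Hence $L^p_{\mathrm{IR}}=0$ as soon as $(p-1)d(s)^2\le2\ln(1/\gamma)$ for all $s$.

\section{Conclusion and Future Work}

We identified, up to an absolute constant, the worst-case error of improving a policy in a world model trained with local losses.
The threshold $C=1/\gamma$ marks the end of linear guarantees.
Beyond it, the losses still control the error, with an exponent set by the moments of the importance ratio.

Our results are worst-case statements about population losses, and they are informative when $\Err$ is small compared with $B$.
We have not measured how often trained models reach this regime.
The best absolute constant and the number of episodes needed to certify an update also remain open.

\newpage
\appendix
\noindent\textbf{\LARGE Appendix}

\section{Remark on Episodic Processes}

\smallparagraph{Notation.}
At a state $s$, $\E_a$ denotes expectation over $a\sim\pib(\cdot\mid s)$.
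We write $Ph(s,a)=\E_{s'\sim P(\cdot\mid s,a)}h(s')$, and $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

The next lemma turns a one-step inequality into a bound at the initial state.

\begin{lemma}\label{lem:episode}
Let $h\colon\mathcal S\to[0,\infty)$ be bounded and let $f\colon\mathcal S\times\mathcal A\to[0,\infty]$.
Suppose that $h(\sr)\le\sigma\gamma\,h(s_I)$, and that $h(s)\le\E_a[f(s,a)+Ph(s,a)]$ for all $s\ne\sr$.
Then $h(s_I)\le\Lambda\,\E_\xi f$.
\end{lemma}

\begin{proof}
By induction on $n$,
\[
h(s_I)\le\E_{\pib}\Big[\sum_{t<\tau\wedge n}f(s_t,a_t)+h(s_{\tau\wedge n})\Big].
\]
Let $n\to\infty$.
Since $\tau$ is almost surely finite and $h$ is bounded, Eq.~\ref{eq:cycle} gives
$h(s_I)\le\AEL\cdot\E_\xi f+h(\sr)\le\AEL\cdot\E_\xi f+\sigma\gamma\,h(s_I)$.
Rearranging proves the claim.
\end{proof}

\section{Moments of the Importance Ratio}

We use three facts.
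First, let $Y\in[-1,1]$ have mean zero and let $\psi$ be convex.
Bounding $\psi$ by its chord, as in \citet{hoeffding}, gives
\begin{equation}\label{eq:chord}
\E\,\psi(Y)\le\tfrac12\big(\psi(1)+\psi(-1)\big).
\end{equation}
Second, the two-point inequality (\citealp{bonami}; \citealp[Ch.~9]{odonnell}) states that
\begin{equation}\label{eq:bonami}
\Big(\frac{|1+x|^p+|1-x|^p}2\Big)^{1/p}\le\sqrt{1+(p-1)x^2}\qquad(x\in\mathbb R,\ 2\le p<\infty).
\end{equation}
Third, since $\gamma(2-\gamma)\le1$,
\begin{equation}\label{eq:gamma}
1+1/H\le\gamma^{-1}\qquad\text{and}\qquad1+2/H\le\gamma^{-2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
The case $p=\infty$ is immediate.
For finite $p$, apply Eq.~\ref{eq:chord} with $Y=(w-1)/\eta$ and $\psi(y)=(1+\eta y)^p$.
If $\eta^2H\le2$, then $p=1+2/(\eta^2H)\ge2$, and Eqs.~\ref{eq:bonami} and~\ref{eq:gamma} give $m_p^2\le1+2/H\le\gamma^{-2}$.
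Hence $p^\star\ge p$ and $\alpha\ge1-1/p=1/(1+\eta^2H/2)$.
\end{proof}

To compare two policies, we need a version for vectors.

\begin{lemma}\label{lem:vector}
Let $w$ be a random variable with $\E w=1$ and $|w-1|\le\eta$, let $X$ be a bounded random vector in $\mathbb R^2$ on the same probability space, and let $J$ be a fixed $2\times2$ matrix.
For $p\in[2,\infty]$,
\[
\big\|\E[(I+(w-1)J)X]\big\|\le c_p\big(\eta\|J\|\big)\,\big(\E\|X\|^q\big)^{1/q},
\]
where $c_p(x)=\sqrt{1+(p-1)x^2}$ for finite $p$, and $c_\infty(x)=1+x$.
\end{lemma}

\begin{proof}
For $p=\infty$, this is the triangle inequality.
Otherwise, let $y$ be any unit vector, $z=\eta J^\top y$, and $Y=(w-1)/\eta$.
By H\"older's inequality,
\[
\big\langle y,\E[(I+(w-1)J)X]\big\rangle=\E\langle y+Yz,X\rangle\le\big(\E\|y+Yz\|^p\big)^{1/p}\big(\E\|X\|^q\big)^{1/q}.
\]
By Eq.~\ref{eq:chord},
\[
\E\|y+Yz\|^p\le\tfrac12\sum_{\pm}\big(1+\|z\|^2\pm2\langle y,z\rangle\big)^{p/2}.
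\]
As $p\ge2$, the right-hand side is an even convex function of $\langle y,z\rangle\in[-\|z\|,\|z\|]$.
It is thus at most its value at the endpoints, $\frac12\sum_\pm\big|1\pm\|z\|\big|^p$.
Apply Eq.~\ref{eq:bonami} and $\|z\|\le\eta\|J\|$, then maximize over $y$.
\end{proof}

\section{Safe Policy Improvement: Proofs}

Let $\pi=\bar\pi\circ\phi$ have IR $w$. Define the value errors and the model residual by
\begin{align*}
\Delta(s)&=V^\pi(s)-\bar V^{\bar\pi}(\phi(s)),\qquad
\Delta(s,a)=Q^\pi(s,a)-\bar Q^{\bar\pi}(\phi(s),a),\\
\delta(s,a)&=R(s,a)-\bar R(\phi(s),a)+\gamma\int\bar V^{\bar\pi}\,\mathrm d\big(\phi_\sharp P(\cdot\mid s,a)-\bar P(\cdot\mid\phi(s),a)\big).
\end{align*}
Both value errors are at most $B$ in absolute value.
Write $\mathcal W(s,a)$ for the Wasserstein distance in the definition of $L_P$.
Since $\bar V^{\bar\pi}$ is $K_V$-Lipschitz,
\[
|\delta(s,a)|\le\err(s,a):=|R(s,a)-\bar R(\phi(s),a)|+\gamma K_V\mathcal W(s,a),\qquad\Lambda\,\E_\xi\err=\Err .
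\]
Subtracting Bellman's equations gives, for $s\ne\sr$,
\begin{equation}\label{eq:bellman}
\Delta(s)=\E_a[w(s,a)\Delta(s,a)],\qquad\Delta(s,a)=\delta(s,a)+\gamma P\Delta(s,a),
\end{equation}
where $P$ acts on the function $\Delta(\cdot)$ of the state.
By Assumption~\ref{as:episodic}, $\Delta(\sr)=\sigma\gamma\Delta(s_I)$ and $\Delta(s_I)=\rho(\pi,\M)-\rho(\bar\pi,\bM)$.

When $\pib=\bpib\circ\phi$, we define $\Delta_{\mathrm b}$ and $\delta_{\mathrm b}$ in the same way from $\bpib$.
They satisfy the same relations with $w=1$, and $G=\Delta_{\mathrm b}(s_I)-\Delta(s_I)$.
Lemma~\ref{lem:episode} with $h=|\Delta_{\mathrm b}|$ and $f=\err$ yields
\begin{equation}\label{eq:onpolicy}
|\Delta_{\mathrm b}(s_I)|\le\Err .
\end{equation}

\subsection{World model and representation quality}

\begin{lemma}[One-step bound]\label{lem:step}
Let $p\in(1,\infty]$, $h(s)=|\gamma\Delta(s)|^q$, and $\beta(s)=\gamma\|w(s,\cdot)\|_p\in[\gamma,\infty]$.
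For every $s\in\mathcal S$,
\[
\beta(s)^{-q}\,h(s)\le\E_a\big[qB^{q-1}\err(s,a)+Ph(s,a)\big].
\]
\end{lemma}

\begin{proof}
The left-hand side is zero if $\beta(s)=\infty$, or if $s=\sr$ and $\sigma=0$.
In all other cases Eq.~\ref{eq:bellman} holds at $s$, since for $\sigma=1$ Bellman's equations also hold at the reset states.
H\"older's inequality then gives $h(s)\le\beta(s)^q\,\E_a|\Delta(s,a)|^q$.

By convexity, $|x|^q\le|x-y|^q+qB^{q-1}|y|$ whenever $|x|\le B$.
Taking $x=\Delta(s,a)$ and $y=\delta(s,a)$, and using Jensen's inequality,
\[
|\Delta(s,a)|^q\le|\gamma P\Delta(s,a)|^q+qB^{q-1}\err(s,a)\le Ph(s,a)+qB^{q-1}\err(s,a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Keep the notation of Lemma~\ref{lem:step}.
Since $0\le h\le B^q$ and $1-\beta^{-q}\le q\ln_+\beta$,
\[
h(s)=\beta(s)^{-q}h(s)+\big(1-\beta(s)^{-q}\big)h(s)
\le\E_a\Big[qB^{q-1}\big(\err(s,a)+B\ln_+\beta(s)\big)+Ph(s,a)\Big].
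\]
Also, $h(\sr)=(\sigma\gamma)^qh(s_I)\le\sigma\gamma\,h(s_I)$.
By Lemma~\ref{lem:episode},
\[
|\gamma\Delta(s_I)|^q\le qB^{q-1}\big(\Err+\Lambda BL^p_{\mathrm{IR}}\big).
\]
Taking $q$-th roots proves the first claim.
The second follows from Eq.~\ref{eq:onpolicy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Apply Thm.~\ref{thm:soft} with $p=p^\star$, so that $q=1/\alpha$.
By Lemma~\ref{lem:moments}, $\gamma\|w(s,\cdot)\|_p\le\gamma m_p\le1$ for all $s$, hence $L^p_{\mathrm{IR}}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repr}]
In Lemma~\ref{lem:step}, we have $\beta\le\gamma D_p$.
Integrate against $\xi$ and use stationarity, $\E_\xi Ph=\E_\xi h$, to obtain
\[
\big(D_p^{-q}-\gamma^q\big)\,\E_{s\sim\xi}|\Delta(s)|^q\le qB^{q-1}(L_R+\gamma K_VL_P).
\]
We conclude as \citet{deepspi} do.
By Markov's inequality and a union bound, both $|\Delta(s_1)|$ and $|\Delta(s_2)|$ are at most $x/2$ with probability at least $1-2(2/x)^q\,\E_{s\sim\xi}|\Delta(s)|^q$.
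On this event,
\[
|V^\pi(s_1)-V^\pi(s_2)|\le|\bar V^{\bar\pi}(\phi(s_1))-\bar V^{\bar\pi}(\phi(s_2))|+x\le K_V\,\bar d(\phi(s_1),\phi(s_2))+x.\qedhere
\]
\end{proof}

\subsection{The improvement bound}

Assume the hypotheses of Thm.~\ref{thm:spi}.
We split $G$ into a part due to the change of actions and a part due to the change of latent values.
Let $F$ be the value function of $\pib$ in $\M$, under the same convention $\sigma$, when the reward at $s\neq\sr$ is replaced by $\E_a[(w(s,a)-1)\Delta(s,a)]$.
Then $F$ is bounded, $F(\sr)=\sigma\gamma F(s_I)$, and
\begin{equation}\label{eq:F}
F(s)=\E_a\big[(w(s,a)-1)\Delta(s,a)+\gamma PF(s,a)\big]\qquad(s\ne\sr).
\end{equation}

\begin{lemma}\label{lem:split}
$|G|\le|F(s_I)|+\Err_\Delta$.
\end{lemma}

\begin{proof}
Let $U=\Delta-\Delta_{\mathrm b}-F$, a bounded function of the state with $U(\sr)=\sigma\gamma U(s_I)$.
By Eqs.~\ref{eq:bellman} and~\ref{eq:F}, for $s\ne\sr$,
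\[
U(s)=\E_a\big[\Delta(s,a)-\Delta_{\mathrm b}(s,a)-\gamma PF(s,a)\big]=\E_a\big[(\delta-\delta_{\mathrm b})(s,a)+\gamma PU(s,a)\big].
\]
The rewards cancel in $\delta-\delta_{\mathrm b}$, so $|\delta-\delta_{\mathrm b}|\le\gamma K_\Delta\mathcal W$.
Lemma~\ref{lem:episode} with $h=|U|$ gives $|U(s_I)|\le\Err_\Delta$.
Finally, $-G=F(s_I)+U(s_I)$.
\end{proof}

To bound $F$, we magnify it by a factor $k$ and propagate it together with $\Delta$.
For a small update, the discount can absorb a large magnification.

\begin{lemma}[Magnification]\label{lem:magnify}
Let $p\in[2,\infty]$ and $k>0$ satisfy $c_p\big(\eta\sqrt{1+k^2}\big)\le1/\gamma$, with $c_p$ as in Lemma~\ref{lem:vector}. Then
\[
|F(s_I)|\le\frac{q^{1/q}}{\gamma k}\,\Err^{1/q}B^{1/p}.
\]
\end{lemma}

\begin{proof}
Define
\[
v(s)=\begin{pmatrix}\Delta(s)\\kF(s)\end{pmatrix},\qquad
X(s,a)=\begin{pmatrix}\Delta(s,a)\\k\gamma PF(s,a)\end{pmatrix},\qquad
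J=\begin{pmatrix}1&0\\k&0\end{pmatrix},
\]
so that $\|J\|=\sqrt{1+k^2}$.
For $s\ne\sr$, Eqs.~\ref{eq:bellman} and~\ref{eq:F} read
\[
v(s)=\E_a\big[(I+(w(s,a)-1)J)\,X(s,a)\big],\qquad
X(s,a)=\begin{pmatrix}\delta(s,a)\\0\end{pmatrix}+\gamma Pv(s,a).
\]
Let $h(s)=\|\gamma v(s)\|^q$.
The first identity, Lemma~\ref{lem:vector} and the hypothesis give $h(s)\le\E_a\|X(s,a)\|^q$.

For fixed $x_2$, the map $x_1\mapsto(x_1^2+x_2^2)^{q/2}$ is convex.
Since $1\le q\le2$, its subgradients at any point with $|x_1|\le B$ are at most $qB^{q-1}$ in absolute value, \emph{whatever $x_2$}.
Indeed, for $q=1$ the map is $1$-Lipschitz.
For $q>1$ its derivative vanishes at $x_1=0$, and elsewhere has absolute value $q|x_1|(x_1^2+x_2^2)^{q/2-1}\le q|x_1|^{q-1}$.
The first coordinate of $X(s,a)$ lies in $[-B,B]$, so the second identity and Jensen's inequality give
\[
\|X(s,a)\|^q\le\|\gamma Pv(s,a)\|^q+qB^{q-1}|\delta(s,a)|\le Ph(s,a)+qB^{q-1}\err(s,a).
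\]
Finally, $h$ is bounded and $h(\sr)=(\sigma\gamma)^qh(s_I)\le\sigma\gamma\,h(s_I)$.
By Lemma~\ref{lem:episode}, $|\gamma kF(s_I)|^q\le h(s_I)\le qB^{q-1}\Err$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spi}]
Part (a) follows from Thm.~\ref{thm:value} and Eq.~\ref{eq:onpolicy}.
For part (b), write $\kappa=\kappa(\eps)$ and $\ell=\ln(eB/\eps)\ge1$, and note that $\Err\le\eps\le\eps^\alpha B^{1-\alpha}$.

\textbf{Case 1: $\kappa\ge5/6$.}
Part (a) and $\alpha^{-\alpha}<3/2$ give
$|G|\le\frac{5}{2\gamma}\eps^\alpha B^{1-\alpha}\le\frac{3\kappa}\gamma\eps^\alpha B^{1-\alpha}$.

In the two remaining cases, by Lemma~\ref{lem:split}, it suffices to show that $|F(s_I)|\le3\kappa\eps/\gamma$.

\textbf{Case 2: $\kappa=\eta H<5/6$.}
Take $p=\infty$ and $k=1/(2\kappa)$. By Eq.~\ref{eq:gamma},
\[
c_\infty\big(\eta\sqrt{1+k^2}\big)=1+\frac{\sqrt{\kappa^2+1/4}}H\le1+\frac1H\le\frac1\gamma .
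\]
Lemma~\ref{lem:magnify} gives $|F(s_I)|\le2\kappa\eps/\gamma$.

\textbf{Case 3: $\kappa=\eta\sqrt{H\ell}<5/6$.}
Take $p=1+\ell\ge2$ and $k=1/\kappa$. By Eq.~\ref{eq:gamma},
\[
c_p\big(\eta\sqrt{1+k^2}\big)^2=1+\ell\eta^2(1+k^2)=1+\frac{\kappa^2+1}H\le\frac1{\gamma^2}.
\]
We have $q^{1/q}\le e^{(q-1)/q}=e^{1/p}$ and $(B/\eps)^{1/p}=e^{(\ell-1)/p}$.
Lemma~\ref{lem:magnify} therefore gives
\[
|F(s_I)|\le\frac\kappa\gamma\,q^{1/q}\,\eps\,(B/\eps)^{1/p}\le\frac{\kappa\eps}\gamma\,e^{\ell/p}\le\frac{3\kappa\eps}\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
For the discrete metric, the Lipschitz constant of a function is its supremum minus its infimum.
In particular, $K_V=B$ is valid.
At each latent state, $\mathrm{KL}(\bar\pi\,\|\,\bpib)\le\chi^2(\bar\pi\,\|\,\bpib)\le\eta^2$.
Run both policies in $\bM$ from a common state.
By the chain rule and Pinsker's inequality, the two laws of $(\bar s_t,a_t)$ are at $L^1$ distance at most $\eta\sqrt{2(t+1)}$.
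Since $\sum_{t\ge0}(1-\gamma)\gamma^t(t+1)=H$, Jensen's inequality gives
\[
\sup\big|\bar V^{\bar\pi}-\bar V^{\bpib}\big|\le\Rmax\,\eta\sum_{t\ge0}\gamma^t\sqrt{2(t+1)}\le\frac B2\,\eta\sqrt{2H}.
\]
We may thus take $K_\Delta=B\min\{2,\eta\sqrt{2H}\}$.
As $\kappa(\eps)\ge\min\{1,\eta\sqrt H\}$, we get $K_\Delta\le2\kappa(\eps)K_V$.
Hence $\Err_\Delta\le2\kappa(\eps)\Err\le2\kappa(\eps)\eps^\alpha B^{1-\alpha}$, and Thm.~\ref{thm:spi}(b) concludes.
\end{proof}

\section{Optimality: Proofs}

Throughout, $\gamma\ge1/2$, so $H\ge2$.
Set $u=\eps/B\in(0,1]$, $\ell=\ln(e/u)$ and $\kappa=\kappa(\eps)$.
Under $\Prob_x$, let $a_1,a_2,\ldots\in\{-1,+1\}$ be i.i.d.\ with mean $x$.
These will be the actions, with $x=0$ for the old policy and $x=\eta$ for the new one.
We first design a rule that seldom stops under the old policy and stops more often under the new one.
We use the convention $\gamma^\infty=0$.

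\begin{lemma}\label{lem:test}
There are an integer $n$, a stopping time $\theta$ of $(a_t)$ with values in $\{1,\dots,n\}\cup\{\infty\}$, and $r\in(0,1]$ such that
\[
r\,\Prob_0(\theta<\infty)\le u\qquad\text{and}\qquad r\,\Gamma\ge\frac{\kappa\,u^\alpha}{80},\qquad\text{where }\Gamma=\E_\eta\gamma^\theta-\E_0\gamma^\theta .
\]
\end{lemma}

\begin{proof}
Let $\lambda=u^{\alpha-1}\ge1$.

\textbf{Case 1: $\lambda\ge2$.}
Then $p=p^\star$ is finite and $\lambda^{-p}=u$.
Let
\[
Z_t=\gamma^t\prod_{i\le t}(1+\eta a_i),\qquad\theta'=\inf\{t:Z_t\ge\lambda\}\ge1 .
\]
By definition of $p^\star$, the two positive numbers $\frac12(\gamma(1\pm\eta))^p$ sum to one.
In particular, $(\gamma C)^p<2$.
Let $\tilde\Prob$ be the law of i.i.d.\ signs with these probabilities.
On the first $t$ signs, $\mathrm d\tilde\Prob/\mathrm d\Prob_0=Z_t^p$.
Under $\tilde\Prob$, the increments of $p\ln Z_t$ are i.i.d., and their mean is the KL divergence between two distinct laws, which is positive.
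Hence $\tilde\Prob(\theta'<\infty)=1$.

We have $\Prob_0(\theta'\le n)=\tilde\E[Z_{\theta'}^{-p};\,\theta'\le n]$ and $\lambda\le Z_{\theta'}\le\gamma C\lambda$, so
\begin{equation}\label{eq:tilt}
u\,(\gamma C)^{-p}\,\tilde\Prob(\theta'\le n)\le\Prob_0(\theta'\le n)\le u .
\end{equation}
Choose $n$ so large that the left-hand side is at least $u/2$.
Let $\theta=\theta'$ if $\theta'\le n$, and $\theta=\infty$ otherwise, and let $r=1$.
Since $\gamma^t\,\mathrm d\Prob_\eta/\mathrm d\Prob_0=Z_t$ on the first $t$ signs,
\[
\Gamma=\E_0\big[Z_\theta-\gamma^\theta;\,\theta<\infty\big]\ge(\lambda-1)\frac u2\ge\frac{\lambda u}4=\frac{u^\alpha}4 .
\]

\textbf{Case 2: $\lambda<2$.}
Let $j=\lfloor\min\{H,\ell\}\rfloor\ge1$, let $k=2i+1$ be the largest odd integer not exceeding $H/j$, and let $n=jk\le H$.
Then $k\ge H/(3j)$ and $j\ge\frac12\min\{H,\ell\}$, so
\begin{equation}\label{eq:blocks}
j^2k\ge H\min\{H,\ell\}/6 .
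\end{equation}
Cut the first $n$ signs into $j$ blocks of length $k$.
Let $\theta=n$ if every block has a positive sum, and $\theta=\infty$ otherwise.
Since $j\le\ell\le1+\log_2(1/u)$, we may take $r=2^{j-1}u\le1$, and then $r\,\Prob_0(\theta<\infty)=u/2$.

Let $\mu(x)=\E_x\operatorname{sign}(a_1+\dots+a_k)$, so that $\mu(0)=0$.
Differentiating the binomial tail gives
\[
\mu'(x)=k\binom{2i}{i}4^{-i}(1-x^2)^i\ge0 .
\]
By induction on $i$, $\binom{2i}i4^{-i}\ge(4i+1)^{-1/2}\ge(2k)^{-1/2}$.
For $0\le x\le k^{-1/2}$, it follows that $\mu'(x)\ge\sqrt{k/2}\,(1-kx^2/2)$, and thus $\mu(x)\ge\frac56x\sqrt{k/2}\ge\frac12x\sqrt k$.
By monotonicity, $\mu(\eta)\ge\frac12\min\{1,\eta\sqrt k\}$.
With Eq.~\ref{eq:blocks},
\[
j\mu(\eta)\ge\tfrac12\min\{1,\eta j\sqrt k\}\ge\frac{\kappa}{2\sqrt6}\ge\frac\kappa5 .
\]
Finally, $\gamma^n\ge(1-1/H)^H\ge1/4$ and $u^\alpha=\lambda u<2u$. Therefore
\[
r\,\Gamma=\frac u2\,\gamma^n\big((1+\mu(\eta))^j-1\big)\ge\frac u8\,j\mu(\eta)\ge\frac{\kappa u}{40}\ge\frac{\kappa u^\alpha}{80}.\qedhere
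\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bound is Thm.~\ref{thm:spi}(b), as $3/\gamma\le6$.
For the lower bounds we build three instances.
In all of them, $\mathcal A=\{-1,+1\}$, $\bar d$ is the discrete metric, and $\bpib$ is uniform.
Let $g=1-\sigma\gamma$, and note that
\begin{equation}\label{eq:gate}
\Lambda=\AEL/g,\qquad1-\sigma\gamma^3\le3g .
\end{equation}

\smallparagraph{Wrong rewards.}
Take $n,\theta,r$ from Lemma~\ref{lem:test}, and let $m=\lfloor H\rfloor$ and $N=n+m$.
Since $H<m+1$, we have $\gamma^m\le(1+1/m)^{-m}\le1/2$.
The states are $s_I$, $\sr$, and all words $y$ over $\mathcal A$ of length $|y|<N$.
From $s_I$, every action leads to the empty word with probability $g$, and to $\sr$ otherwise.
From a word $y$, action $a$ leads to $ya$ if $|y|<N-1$, and to $\sr$ if $|y|=N-1$.
Call $y$ \emph{marked} if $\theta\le|y|<\theta+m$ on the sign sequences beginning with $y$.
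This is well defined because $\theta$ is a stopping time.

The world model has the same states and transitions, and $\phi$ is the identity.
The true reward is $-r\Rmax$ at marked words and $0$ elsewhere, while $\bar R=-R$.
The new policy plays $+1$ with probability $C/2$ everywhere, so it lies in the neighborhood.
We have $L_P=0$, hence $\Err_\Delta=0$.
By Eq.~\ref{eq:cycle},
\[
\AEL\cdot L_R=g\,\Prob_0(\theta<\infty)\cdot m\cdot2r\Rmax\le gBu,
\]
so $\Err\le\eps$.

The episode length $T=\tau+1$ equals $N+2$ with probability $g$ and $2$ otherwise, under any policy.
In particular, $\sigma\E\gamma^T\ge\sigma(1-g)\gamma^2=\sigma\gamma^3$.
A word of length $t$ is visited at time $t+1$ of its episode.
The policy with mean action $x\in\{0,\eta\}$ therefore has model return
\begin{equation}\label{eq:return}
\frac{g}{1-\sigma\E\gamma^T}\cdot\gamma\cdot\frac{rB}2\,(1-\gamma^m)\cdot\E_x\gamma^\theta ,
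\end{equation}
and its true return is the opposite.
The first factor is at least $1/3$ by Eq.~\ref{eq:gate}. Hence
\[
G\ge2\cdot\frac13\cdot\frac12\cdot\frac B2\cdot\frac12\cdot r\Gamma=\frac{B\,r\Gamma}{12}\ge\frac{\kappa\,\eps^\alpha B^{1-\alpha}}{960}.
\]

\smallparagraph{Wrong transitions.}
Modify this instance by attaching a sign $z\in\{-1,+1\}$ to each marked word.
The sign is drawn on entering the first marked word and is kept for the $m$ marked steps.
In both $\M$ and $\bM$, the reward at a marked word is $z\Rmax$.
The sign has mean $-r$ in $\M$ and mean $r$ in $\bM$.
All returns are unchanged, and $L_R=0$.
The two kernels differ only on the transition that draws $z$, where their Wasserstein distance, equal to the total variation distance, is $r$.
Thus $\AEL\cdot L_P=g\,r\,\Prob_0(\theta<\infty)\le gu$.
With $K_V=B$, we get $\Err\le\gamma\eps$.
Together with the first instance, this proves the second claim of the theorem.

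\smallparagraph{A hallucinated state.}
Let $u'=\eps'/B$.
The environment alternates between $s_I$ and $\sr$, with zero rewards.
The model has one extra state $\bar y$, outside the image of $\phi$.
From $\bar s_I$, it gives reward $0$ and moves to $\bar y$ with probability $gu'$, and to $\bsr$ otherwise.
At $\bar y$, action $a$ gives reward $a\Rmax$; the model then stays at $\bar y$ with probability $\gamma$ and moves to $\bsr$ otherwise.
Let $\bar\pi$ have mean action $x\in(0,1]$ at $\bar y$ and be uniform elsewhere, so that $\bar\pi\circ\phi\in\NC(\pib)$.

We have $\bar V^{\bpib}=0$ and $0\le\bar V^{\bar\pi}\le xB/2$, so $K_V=K_\Delta=xB$ is valid.
Since $L_R=0$ and $\AEL\cdot L_P=gu'$, we get $\Err=\Err_\Delta=\gamma x\eps'\le\eps'\le\eps$.
Moreover, $\bar V^{\bar\pi}(\bar y)\ge x\Rmax/(1-\gamma^2)\ge xB/4$, and $G=\bar V^{\bar\pi}(\bar s_I)\ge0$ satisfies
\[
G=\gamma gu'\,\bar V^{\bar\pi}(\bar y)+(1-gu')\sigma\gamma^2G\ge\frac{g\,\Err_\Delta}4+\sigma\gamma^3G .
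\]
By Eq.~\ref{eq:gate}, $G\ge\Err_\Delta/12$.
For $x=1$, this gives $G\ge\eps'/24$.

Combining the first and third instances,
$\kappa\,\eps^\alpha B^{1-\alpha}+\eps'\le(960+24)\,\zeta^\star(\eps,\eps')$.
\end{proof}

\begin{remark}[The term $\Err_\Delta$]
With $x=\eta$ in the third instance, $\bar\pi$ lies in the neighborhood of $\bpib$ at every latent state, and still $G\ge\Err_\Delta/12=\Err/12$.
Letting $\eta\to0$ shows that the term $\Err_\Delta$ cannot be dropped from Thm.~\ref{thm:spi}(b), even under this stronger constraint.
Cor.~\ref{cor:discrete} absorbs it through the choice $K_V=B$.
\end{remark}

\begin{remark}[Short episodes]\label{rmk:ael}
Fix $\gamma$ and $C>1/\gamma$, and let $u\to0$, so that Case~1 of Lemma~\ref{lem:test} applies.
By the law of large numbers under $\tilde\Prob$, one can take $n=O(\ln(1/u))$ in Eq.~\ref{eq:tilt}.
In the first instance, replace the entry probability $g$ by $1/N$.
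Then $\AEL=3$ and $L_R\le Bu$, while Eq.~\ref{eq:return} gives $G\ge Bu^\alpha/(16N)$.
Hence $G/L_R^{\alpha'}\to\infty$ for every $\alpha'>\alpha$.
\end{remark}

\end{document}
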